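\documentclass[article,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tA}{\widetilde{A}}
\newcommand{\tB}{\widetilde{B}}
\newcommand{\bW}{\overline{W}}
\newcommand{\Cf}{C_{\text{fully}}^{(\ell)}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{On the Capacity of Fully Secure Matrix Multiplication with a Long Inner Dimension and No Honest Majority}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In fully secure distributed matrix multiplication, a user recovers the product of $A\in\F^{m\times n}$ and $B\in\F^{n\times p}$ from $N$ servers, any $\ell$ of which must learn nothing about the inputs. Chang and Tandon introduced this problem, observed that aligning undesired terms reduces the download, and asked for a converse. We determine how much any form of alignment can save when $N/2\leq\ell<N$ and the inner dimension $n$ is large. We assume independent uniform inputs, independent keys at the two encoders, perfect security and exact decoding. Encoders, servers and decoder may be arbitrary functions. For every finite field and all fixed $m,p,N,\ell$ in this range, the minimum download is
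\[
\frac{N}{N-\ell}\cdot\frac{m^2+mp+p^2-1}{m+p}\cdot n+O(1)
\]
symbols, so the capacity is asymptotic to $(1-\ell/N)\,mp(m+p)/\big(n(m^2+mp+p^2-1)\big)$. Results of Jia and Jafar for large fields place the middle factor between $\max\{m,p\}$ and $m+p-1$. We improve both bounds whenever $m,p\geq2$. Our scheme is nonlinear and needs no batching, while our converse holds for all dimensions and all batch sizes. For $\ell=N-1$ and $n\to\infty$, we also find the entire region of attainable per-server downloads.
\end{abstract}

\section{Introduction}
Sensitive data are often stored in secret-shared form on servers that are not trusted. A user who wants a function of the data would like to download much less than the data themselves. A basic example is the product of a wide matrix $A\in\F^{m\times n}$ and a tall matrix $B\in\F^{n\times p}$, such as the table of correlations between two sets of features measured on $n$ individuals. The cost of retrieving this product depends strongly on whether the $\ell$ colluding servers are a minority of the $N$ servers.

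In cryptography, such schemes are known as homomorphic secret sharing \cite{BGILT}. Secrets that are shared separately and with perfect security can be converted locally into additive shares of their product if and only if $N>2\ell$ \cite{BIW}. Fosli, Ishai, Kolobov and Wootters \cite{FIKW} studied the download rate of homomorphic secret sharing, and showed that nonlinear schemes can outperform linear ones.

In information theory, Chang and Tandon \cite{CT} defined the capacity of secure matrix multiplication. They showed that it is $1-\ell/N$ when only $A$ is private. For the fully secure problem, in which both matrices are private, they gave a scheme that needs $N\geq(\ell+1)^2$. They improved it in an example by \emph{aligned secret sharing}, and left the converse open. Alignment in linear schemes has since been developed much further \cite{Kakar,GASP,BDT,FT}, but these constructions all need $N>2\ell$.

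The closest earlier work is that of Jia and Jafar \cite[Theorem~2]{JJ}, who consider batches of products over large fields. As $n/\min\{m,p\}\to\infty$, they show that the capacity tends to $1-2\ell/N$ if $N>2\ell$, and to zero otherwise. To describe the second case more precisely, write the minimum download per product as $\frac{N}{N-\ell}\kappa n$. Retrieving both inputs gives $\kappa\leq m+p$. Their scheme for outer products, applied $n$ times, saves one more symbol per inner coordinate. Together with their converse, which comes from private information retrieval, this gives
\begin{align}
\max\{m,p\}\leq\kappa\leq m+p-1\label{Known}
\end{align}
for $n\geq\min\{m,p\}$. The two sides agree only when an input is a vector, and they differ by a factor of nearly two when $m=p$ is large. We know of no later improvement of either side.

\textit{Main Contributions:} We close the gap in (\ref{Known}) for long inner dimension, under perfect security, exact decoding and independent keys. From now on, let
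\begin{align}
\kappa=\frac{m^2+mp+p^2-1}{m+p}=m+p-\frac{mp+1}{m+p}.\label{Kappa}
\end{align}
\begin{itemize}
\item For $N/2\leq\ell<N$ and every finite field, we show that the minimum download is $\frac{N}{N-\ell}\kappa n$, up to an additive term that does not depend on $n$. Thus $mp+1$ symbols can be aligned for every $m+p$ inner coordinates, and no scheme saves more. The converse finds two copies of the multiplication table inside the decoder, one with the roles of the servers exchanged. It then bounds their overlap by a rank argument.
\item For $\ell=N-1$ and $n\to\infty$, we determine all the ways in which the download can be divided among the servers. One server can meet the lower bound in (\ref{Known}), but then every other server must send at least $m+p-1/p$ symbols per inner coordinate.
\end{itemize}

Several of our tools come from earlier work. We use the variant of Shamir's scheme \cite{Shamir} given in \cite{CT}, and the conversion of scalar products into sums by discrete logarithms from \cite{JJ}. Recovering a function from a sum of separate encodings goes back to K\"orner and Marton \cite{KM}; Malak \cite{Malak} applies this to matrix products using different nonlinear maps. In the converse, fixing some of the shares to obtain a two-party protocol is a standard step (see \cite{BIW,BGILT}), and the conditional copy of a random variable is due to Zhang and Yeung \cite{ZY}.

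Section \ref{Sec:Model} states the model. Section \ref{Sec:Total} gives the scheme and the converse for the total download, and Section \ref{Sec:Region} treats unequal downloads. Section \ref{Sec:Conclusion} lists open problems.

\section{System Model and Problem Formulation\label{Sec:Model}}
Let $\F$ be a field with $q$ elements. All entropies are in $q$-ary units, and all random variables have finite alphabets. Unless stated otherwise, $A\in\F^{m\times n}$ and $B\in\F^{n\times p}$ are uniformly distributed. Server $i\in[1:N]$ receives the shares
\begin{align}
\tA_i=f_i(A,K_A),\qquad \tB_i=g_i(B,K_B),
\end{align}
where $A$, $B$ and the keys $K_A,K_B$ are mutually independent. It returns $Z_i=h_i(\tA_i,\tB_i)$. The functions $f_i,g_i,h_i$ and the sizes of the shares are unrestricted. A set of servers used as a subscript denotes the corresponding tuple. A scheme must satisfy the following two constraints.

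\noindent$(a)$ \textit{Decodability:} There is a function $d$ such that, with probability one,
\begin{align}
AB=d(Z_1,\dots,Z_N).\label{Decode}
\end{align}

\noindent$(b)$ \textit{Security:} For every $\mathcal{L}\subseteq[1:N]$ with $|\mathcal{L}|=\ell$,
\begin{align}
I(A,B;\tA_{\mathcal{L}},\tB_{\mathcal{L}})=0.\label{Secure}
\end{align}

The minimum download and the capacity are
\begin{align}
D^*=\inf\sum_{i=1}^N H(Z_i),\qquad \Cf=\frac{H(AB)}{D^*},
\end{align}
where the infimum is over all schemes. In the \emph{batch} version, $A$ and $B$ are tuples of $S$ matrices each, and $AB$ is the tuple of the $S$ corresponding products. Each tuple may be encoded as a whole.

The keys are independent in the schemes of \cite{CT}, and their independence is part of the model in \cite{JJ}. This assumption matters: with jointly generated keys, one can distribute a Beaver triple \cite{Beaver}, and the download no longer grows with $n$. On the other hand, $D^*$ does not change if the servers may only multiply their two shares. Indeed, one can replace $\tA_i$ by the matrix whose columns encode $h_i(\tA_i,b)$ for all possible $b$, and replace $\tB_i$ by its indicator vector.

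\section{Minimum Download with $\ell\geq N/2$ Colluding Servers\label{Sec:Total}}
We first consider the total download. After stating the result, we give an example, the general scheme and the converse.

\begin{theorem}\label{Thm:Total}
Consider the $(N,\ell)$ fully secure problem with $N/2\leq\ell<N$ over any finite field. For all $m,n,p$,
\begin{align}
D^*\geq\frac{N}{N-\ell}\,\kappa n,\label{Lower}
\end{align}
and the same bound holds per product for batches of any size. Let $\lambda$ be the least integer with $q^\lambda\geq\max\{m,p\}+2$. If $n\geq\lambda(m+p)$, then
\begin{align}
D^*\leq\frac{N}{N-\ell}\Big(\kappa n+(2\lambda+1)(mp+1)\Big)+N\log_q(4qN^2).\label{Upper}
\end{align}
Consequently, with all other parameters fixed,
\begin{align}
\lim_{n\to\infty}n\,\Cf=\frac{N-\ell}{N}\cdot\frac{mp(m+p)}{m^2+mp+p^2-1}.\label{Limit}
\end{align}
\end{theorem}

Our value of $\kappa$ exceeds the left side of (\ref{Known}) by $(\min\{m,p\}^2-1)/(m+p)$, and is below the right side by $(m-1)(p-1)/(m+p)$. For instance, when $m=p=10$, the earlier bounds are $10$ and $19$, and $\kappa=14.95$. The theorem also applies when $m$ and $p$ grow. For fixed $N$, $q\geq\max\{m,p\}+2$ and $n\geq m+p$, the ratio of (\ref{Upper}) to (\ref{Lower}) is $1+O(\min\{m,p\}/n)$.

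\begin{example}\label{Ex}
$(N=2,\ \ell=1)$ Let $m=p=2$ and $n=4$, and partition the inputs into $2\times2$ blocks,
\begin{align}
A=\begin{bmatrix}A_1&A_2\end{bmatrix},\qquad B=\begin{bmatrix}B_1\\B_2\end{bmatrix}.
\end{align}
Suppose for now that $A_1$ and $B_2$ are invertible, and that their top left entries $\gamma$ and $\delta$ are nonzero. The first encoder computes $P=A_1/\gamma$ and $X=A_1^{-1}A_2$. The second computes $Q=B_2/\delta$ and $Y=B_1B_2^{-1}$. Then
\begin{align}
AB=A_1B_1+A_2B_2=\gamma\delta\,P(X+Y)Q.\label{Identity}
\end{align}
The user needs $X$ and $Y$ only through their sum, and $\gamma$ and $\delta$ only through their product. The encoders therefore split each of $P,X,Q,Y$ into two random summands, and each of $\gamma,\delta$ into two random nonzero factors. Server $i$ returns
\begin{align}
Z_i=(P_i,\ Q_i,\ X_i+Y_i,\ \gamma_i\delta_i).
\end{align}
The top left entries of $P$ and $Q$ equal $1$ and are omitted, so an answer has $3+3+4+1=11$ symbols. Retrieving both inputs takes $16$ symbols per server, and the bounds in (\ref{Known}) correspond to $8$ and $12$. Corollary \ref{Cor:Exact} below shows that $11$ is optimal as $q\to\infty$.
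\end{example}

The general scheme must also handle singular blocks, small fields and more servers. Singular blocks need care even though they are rare. Decoding must be exact, and the servers cannot be told that an input is exceptional.

\medskip
\noindent\textit{Proof of Theorem \ref{Thm:Total}}

\subsection{Achievable Scheme\label{Sec:Scheme}}
Let $k=N-\ell$. We first record that the one-sided scheme of \cite{CT} can deliver sums of separately encoded data.

\begin{lemma}\label{Lem:Sum}
Let $L\geq1$ and $e\geq0$. Suppose that $\alpha\in\F^L$ and an integer $c_A\in[0,q^e)$ are functions of $A$, and that $\beta\in\F^L$ and an integer $c_B\in[0,q^e)$ are functions of $B$. There is a scheme satisfying (\ref{Secure}) from which the user recovers $\alpha+\beta$ and $c_A+c_B$, and in which
\begin{align}
H(Z_i)\leq\lceil L/k\rceil+e/k+\log_q(4N^2)\quad\text{for all }i.\label{SumCost}
\end{align}
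\end{lemma}

\begin{proof}
In a field with more than $N$ elements, fix distinct nonzero points $x_1,\dots,x_N$. A tuple $(u_1,\dots,u_k)$ is shared by giving server $i$ the element
\begin{align}
\sum_{j=1}^{k}u_jx_i^{j-1}+\sum_{j=1}^{\ell}K_jx_i^{k+j-1},
\end{align}
where the $K_j$ are independent and uniform. For any $\ell$ servers, the matrix $(x_i^{k+j-1})$ is invertible, so their shares are uniform whatever the tuple is. Suppose that each encoder shares a tuple with its own keys, and that each server returns the sum of its two shares. Interpolation then gives the sum of the tuples. We use this procedure twice, with fresh keys.

For the vectors, we use the extension of $\F$ of degree $\lceil L/k\rceil+\lfloor\log_qN\rfloor$. It has more than $N$ elements, and $\F^L$ embeds linearly into its $k$-tuples.

For the integers, we write $c_A$ and $c_B$ with $k$ digits in base $M=\lceil q^{e/k}\rceil$. We use the field of prime order $\pi$, where $NM<\pi\leq2NM$; such a prime exists by Bertrand's postulate. The sum of two digits is less than $\pi$, so the user obtains the digit sums as integers, and hence $c_A+c_B$. Since $\pi\leq4Nq^{e/k}$, the two parts of an answer together satisfy (\ref{SumCost}).
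\end{proof}

We now construct $\alpha,\beta,c_A,c_B$ so that the two sums determine $AB$ for \emph{every} pair of inputs.

\textit{Step 1: Passing to an extension field.} Let $e=\lfloor n/(m+p)\rfloor\geq\lambda$ and $n_0=e(m+p)$. Let $\E$ be the extension of $\F$ of degree $e$, and let $\Tr:\E\to\F$ be the field trace, applied to matrices entry by entry. Fix a basis $\omega_1,\dots,\omega_e$ of $\E$ and its dual basis $\omega_1^*,\dots,\omega_e^*$, so that for $u,u'\in\F^e$,
\begin{align}
\Tr\Big(\Big(\sum_j u_j\omega_j\Big)\Big(\sum_j u'_j\omega_j^*\Big)\Big)=\sum_j u_ju'_j.\label{Dual}
\end{align}
Divide the first $n_0$ entries of each row of $A$ into groups of $e$, and read each group as an element of $\E$ in the basis $(\omega_j)$. Do the same for the columns of $B$ with the dual basis. This gives matrices
\begin{align}
\begin{bmatrix}A_1&A_2\end{bmatrix}\in\E^{m\times(m+p)},\qquad\begin{bmatrix}B_1\\B_2\end{bmatrix}\in\E^{(m+p)\times p},
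\end{align}
where $A_1$ is $m\times m$, $B_2$ is $p\times p$, and $A_2,B_1$ are $m\times p$. Let $A_*$ and $B_*$ consist of the remaining $n-n_0$ columns of $A$ and rows of $B$. By (\ref{Dual}),
\begin{align}
AB=\Tr(A_1B_1+A_2B_2)+A_*B_*.\label{TraceForm}
\end{align}

\textit{Step 2: Removing singularities.} Call a square matrix \emph{regular} if it is invertible and its top left entry is nonzero. The matrix $A_1+sI$ fails to be regular for at most $m+1$ values of $s\in\E$. Likewise, $B_2+tI$ fails to be regular for at most $p+1$ values of $t$. Let $\Lambda$ be the $\F$-span of $\omega_1,\dots,\omega_\lambda$. Since $|\Lambda|\geq\max\{m,p\}+2$, the encoders can separately choose $s,t\in\Lambda$ such that both matrices are regular. Write
\begin{align}
A_1+sI=\gamma P,\qquad B_2+tI=\delta Q,
\end{align}
where $\gamma,\delta\in\E\setminus\{0\}$ and the top left entries of $P$ and $Q$ equal $1$. Put
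\begin{align}
X=(A_1+sI)^{-1}A_2,\qquad Y=B_1(B_2+tI)^{-1}.
\end{align}
Then $\gamma\delta P(X+Y)Q=A_1B_1+A_2B_2+tA_2+sB_1$. Hence (\ref{TraceForm}) becomes
\begin{align}
AB=\Tr\big(\gamma\delta\,P(X+Y)Q\big)-\Tr(tA_2)-\Tr(sB_1)+A_*B_*.\label{DecodeFormula}
\end{align}
The first encoder does not know $t$. However, $t\in\Lambda$, so $\Tr(tA_2)$ is determined by $t$ and the $\lambda$ matrices $\Tr(\omega_jA_2)\in\F^{m\times p}$, $j\leq\lambda$. The size of these matrices does not depend on $n$. The same applies to $\Tr(sB_1)$.

\textit{Step 3: Alignment.} Define
\begin{align}
T_A=\big(P,\,s,\,A_*,\,(\Tr(\omega_jA_2))_{j\leq\lambda}\big),\qquad
T_B=\big(Q,\,t,\,B_*,\,(\Tr(\omega_jB_1))_{j\leq\lambda}\big),
\end{align}
with the top left entries of $P$ and $Q$ omitted. Regard
\begin{align}
\alpha=(T_A,\,0,\,X),\qquad\beta=(0,\,T_B,\,Y)
\end{align}
as vectors in $\F^L$. Let $c_A$ and $c_B$ be the discrete logarithms of $\gamma$ and $\delta$ with respect to a fixed primitive element of $\E$. By Lemma \ref{Lem:Sum}, the user securely obtains $T_A$, $T_B$, $X+Y$ and $\gamma\delta$. These determine $AB$ by (\ref{DecodeFormula}).

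The matrices $P$, $Q$ and $X+Y$ take $e(m^2-1)$, $e(p^2-1)$ and $emp$ symbols. Therefore,
\begin{align}
L+e&=e(m^2+mp+p^2-1)+(n-n_0)(m+p)+2\lambda(mp+1)\nonumber\\
&\stackrel{(a)}{=}\kappa n+(n-n_0)\frac{mp+1}{m+p}+2\lambda(mp+1)\nonumber\\
&\stackrel{(b)}{\leq}\kappa n+(2\lambda+1)(mp+1),\label{Length}
\end{align}
where $(a)$ uses (\ref{Kappa}) and $(b)$ uses $n-n_0<m+p$. Summing (\ref{SumCost}) over the servers, with $\lceil L/k\rceil\leq L/k+1$, proves (\ref{Upper}).

\subsection{Converse}
The converse rests on the following lemma. It limits the size of a table of products that can also be factored in the opposite order. We write $G[r,c]$ for the $(r,c)$ entry of a matrix $G$.

\begin{lemma}\label{Lem:Rank}
Let $A_1,\dots,A_\mu\in\F^{m\times n}$ be linearly independent, and let $B_1,\dots,B_\nu\in\F^{n\times p}$ be linearly independent. Suppose that there are matrices $A'_1,\dots,A'_\nu\in\F^{m\times n}$ and $B'_1,\dots,B'_\mu\in\F^{n\times p}$ with
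\begin{align}
A_iB_j=A'_jB'_i\quad\text{for all }i,j.\label{Swap}
\end{align}
Then $p\mu+m\nu\leq n(mp+1)$.
\end{lemma}

\begin{proof}
Since $\mu\leq mn$ and $\nu\leq np$, we may assume that $\mu,\nu\geq1$. Define a matrix $R$ with rows $(i,c)\in[1:\mu]\times[1:p]$ and columns $(j,r)\in[1:\nu]\times[1:m]$ by
\begin{align}
R[(i,c),(j,r)]=(A_iB_j)[r,c].
\end{align}
By (\ref{Swap}), this entry equals $\sum_{t=1}^nB'_i[t,c]\,A'_j[r,t]$. In each term, the first factor depends only on the row of $R$, and the second only on the column. Hence $\rank R\leq n$.

We also have $R=R_1R_2$, where the inner index $(r',t,c')$ ranges over $[1:m]\times[1:n]\times[1:p]$ and
\begin{align}
R_1[(i,c),(r',t,c')]=A_i[r',t]\,\mathbf{1}\{c=c'\},\qquad
R_2[(r',t,c'),(j,r)]=\mathbf{1}\{r=r'\}\,B_j[t,c'].
\end{align}
Up to reordering, $R_1$ is block diagonal with $p$ blocks, each having the vectorized $A_i$ as its rows. So $\rank R_1=p\mu$. Similarly, $R_2$ has $m$ blocks, each having the vectorized $B_j$ as its columns, so $\rank R_2=m\nu$. Sylvester's rank inequality now gives $n\geq\rank R\geq p\mu+m\nu-mnp$.
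\end{proof}

We prove the converse for batches and for a wider class of input distributions. Call the inputs \emph{spanning} if, at each position of the batch, the rows of the possible values of $A$ span $\F^n$, and so do the columns of the possible values of $B$. Uniform inputs are spanning.

\begin{proposition}\label{Prop}
Let $N/2\leq\ell<N$, and let $A,B$ be independent spanning batches of size $S$. In every scheme, any two disjoint sets $\mathcal{I},\mathcal{J}$ of $N-\ell$ servers each satisfy
\begin{align}
H(Z_{\mathcal{I}})&\geq\max\{H(A),H(B)\},\label{Single}\\
pH(Z_{\mathcal{I}})+mH(Z_{\mathcal{J}})&\geq(m+p)\big(H(A)+H(B)\big)-Sn(mp+1).\label{Pair}
\end{align}
\end{proposition}

\begin{proof}
Call $(A,K_A)$ and $(B,K_B)$ the two \emph{sides}. They are independent, and they remain so when we condition on a function of one side together with a function of the other.

\textit{Step 1: Reduction to two servers.} Let $\mathcal{O}$ be the set of the other $2\ell-N$ servers, and condition on a value of $(\tA_{\mathcal{O}},\tB_{\mathcal{O}})$. Then $Z_{\mathcal{O}}$ is constant. Both $\mathcal{I}\cup\mathcal{O}$ and $\mathcal{J}\cup\mathcal{O}$ have size $\ell$. By (\ref{Secure}), the inputs keep their distribution, and they remain independent of the shares of $\mathcal{I}$, and also of the shares of $\mathcal{J}$. We thus have a $(2,1)$ scheme whose two servers are $\mathcal{I}$ and $\mathcal{J}$. If the proposition holds for each of these schemes, then it holds in general, since conditioning does not increase entropy on average. So let $N=2$, $\ell=1$, $\mathcal{I}=\{1\}$ and $\mathcal{J}=\{2\}$.

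\textit{Step 2: Two factorizations of the decoder.} Define
\begin{align}
V=(\tA_2,\tB_1),\qquad W=(\tA_1,\tB_2).
\end{align}
Given $V=v$, the answer $Z_1$ depends only on the side of $A$, and $Z_2$ only on the side of $B$. Hence $(A,Z_1)$ and $(B,Z_2)$ are conditionally independent. Moreover, $A$ and $B$ keep their distributions, because $A$ is independent of $\tA_2$ and $B$ is independent of $\tB_1$. In particular,
\begin{align}
H(A|V,Z_2)=H(A),\qquad H(B|V,Z_1)=H(B).\label{VEnt}
\end{align}
Let $\mathcal{X}_v$ and $\mathcal{Y}_v$ be the supports of $Z_1$ and $Z_2$ given $V=v$. Suppose that, given $V=v$, the pair $(a,z_1)$ is a possible value of $(A,Z_1)$ and $(b,z_2)$ is a possible value of $(B,Z_2)$. By conditional independence they can occur together, so $d(z_1,z_2)=ab$ by (\ref{Decode}). If $(a',z_1)$ is also possible, then $ab=a'b$ for every $b$ in the support of $B$. The spanning condition forces $a=a'$. In the same way, $z_2$ determines $b$. Thus there are maps $\phi_v,\psi_v$ such that $A=\phi_V(Z_1)$, $B=\psi_V(Z_2)$ and
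\begin{align}
d(z_1,z_2)=\phi_v(z_1)\,\psi_v(z_2)\quad\text{on }\mathcal{X}_v\times\mathcal{Y}_v.\label{FactorV}
\end{align}
Conditioning on $W=w$ exchanges the roles of the servers. Let $\mathcal{X}'_w$ and $\mathcal{Y}'_w$ be the supports of $Z_1$ and $Z_2$ given $W=w$. The same argument gives
\begin{align}
H(B|W,Z_2)=H(B),\qquad H(A|W,Z_1)=H(A),\label{WEnt}
\end{align}
and maps $\phi'_w,\psi'_w$ such that $A=\phi'_W(Z_2)$, $B=\psi'_W(Z_1)$ and
\begin{align}
d(z_1,z_2)=\phi'_w(z_2)\,\psi'_w(z_1)\quad\text{on }\mathcal{X}'_w\times\mathcal{Y}'_w.\label{FactorW}
\end{align}
It follows that $H(Z_1)\geq H(A|V)=H(A)$ and $H(Z_1)\geq H(B|W)=H(B)$, which proves (\ref{Single}).

\textit{Step 3: Short answers force a large overlap.} Draw $\bW$ from the conditional distribution of $W$ given $(Z_1,Z_2)$, independently of all other variables given $(Z_1,Z_2)$. Then $(\bW,Z_1,Z_2)$ has the same distribution as $(W,Z_1,Z_2)$. We have
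\begin{align}
H(Z_1)&\geq H(Z_1|Z_2)=H(Z_1|Z_2,\bW)+I(Z_1;\bW|Z_2)\nonumber\\
&\stackrel{(a)}{=}H(Z_1|Z_2,W)+I(Z_1,A,V;\bW|Z_2)\nonumber\\
&\stackrel{(b)}{\geq}H(B|Z_2,W)+I(A;\bW|V,Z_2)\nonumber\\
&\stackrel{(c)}{\geq}H(B)+H(A)-H(A|V,\bW),\label{Z1Bound}
\end{align}
where $(a)$ uses the two defining properties of $\bW$, $(b)$ uses $B=\psi'_W(Z_1)$ and the chain rule, and $(c)$ uses (\ref{VEnt}), (\ref{WEnt}) and $H(A|V,\bW,Z_2)\leq H(A|V,\bW)$. Exchanging $Z_1$ with $Z_2$ and $A$ with $B$ in these steps gives
\begin{align}
H(Z_2)\geq H(A)+H(B)-H(B|V,\bW).\label{Z2Bound}
\end{align}

\textit{Step 4: Every overlap is small.} Fix a possible value $(v,w)$ of $(V,\bW)$, and put $\mathcal{X}=\mathcal{X}_v\cap\mathcal{X}'_w$ and $\mathcal{Y}=\mathcal{Y}_v\cap\mathcal{Y}'_w$. Given this value, $Z_1\in\mathcal{X}$ and $Z_2\in\mathcal{Y}$, so $A\in\phi_v(\mathcal{X})$ and $B\in\psi_v(\mathcal{Y})$. By (\ref{FactorV}) and (\ref{FactorW}),
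\begin{align}
\phi_v(z_1)\,\psi_v(z_2)=\phi'_w(z_2)\,\psi'_w(z_1)\quad\text{for all }(z_1,z_2)\in\mathcal{X}\times\mathcal{Y}.\label{Overlap}
\end{align}
For each position $\sigma$ of the batch, let $\mu_\sigma$ and $\nu_\sigma$ be the dimensions of the spaces spanned by the $\sigma$-th matrices of $\phi_v(\mathcal{X})$ and of $\psi_v(\mathcal{Y})$. Choose elements of $\mathcal{X}$ and $\mathcal{Y}$ that give bases of these spaces. By (\ref{Overlap}), these bases satisfy the hypothesis of Lemma \ref{Lem:Rank}. Therefore,
\begin{align}
pH(A|V=v,\bW=w)+mH(B|V=v,\bW=w)\leq\sum_{\sigma=1}^S(p\mu_\sigma+m\nu_\sigma)\leq Sn(mp+1).\label{OverlapEnt}
\end{align}
Add $p$ times (\ref{Z1Bound}) to $m$ times (\ref{Z2Bound}), and apply (\ref{OverlapEnt}) averaged over $(v,w)$. This gives (\ref{Pair}).
\end{proof}

For uniform inputs, $H(A)+H(B)=Sn(m+p)$, and (\ref{Pair}) implies
\begin{align}
p\sum_{i\in\mathcal{I}}H(Z_i)+m\sum_{j\in\mathcal{J}}H(Z_j)\geq Sn(m^2+mp+p^2-1).\label{PairUniform}
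\end{align}
We average over all ordered pairs $(\mathcal{I},\mathcal{J})$. A given server lies in $\mathcal{I}$ for a fraction $(N-\ell)/N$ of the pairs, and likewise in $\mathcal{J}$. Hence
\begin{align}
(m+p)\frac{N-\ell}{N}\sum_{i=1}^NH(Z_i)\geq Sn(m^2+mp+p^2-1),\label{Average}
\end{align}
which is (\ref{Lower}) for a batch of size $S$.

Finally, $AB$ is uniform given any $B$ of rank $p$, and $\Pr(\rank B<p)\leq q^{p-n}$ by a union bound over the possible kernel vectors. So $mp(1-q^{p-n})\leq H(AB)\leq mp$. Together with (\ref{Lower}) and (\ref{Upper}), this gives (\ref{Limit}), and Theorem \ref{Thm:Total} is proved.

\subsection{An Exact Capacity for Regular Inputs}
The additive term in (\ref{Upper}) comes from singular inputs and from rounding. Without these, the bounds meet at finite $n$ over large fields.

\begin{corollary}\label{Cor:Exact}
Let $N/2\leq\ell<N$, and let $n$ be a multiple of $(N-\ell)(m+p)$. Let $A$ and $B$ be independent and uniform over the matrices whose blocks $A_1$ and $B_2$ in Section \ref{Sec:Scheme} are regular. This excludes at most a fraction $(m+p+2)/q$ of the input pairs. For these inputs,
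\begin{align}
\lim_{q\to\infty}\Cf=\frac{N-\ell}{N}\cdot\frac{mp(m+p)}{n(m^2+mp+p^2-1)}.
\end{align}
\end{corollary}

\begin{proof}
Each coset $\{A_1+sI:s\in\E\}$ contains at most $m+1$ matrices that are not regular, and similarly for $B_2$. This bounds the excluded fraction, and shows that $H(A)+H(B)\to n(m+p)$. The inputs are spanning, because $A_1$ and $B_2$ can be any nonzero scalar matrices over $\E$ while $A_2$ and $B_1$ are arbitrary. Averaging (\ref{Pair}) as in (\ref{Average}) gives $D^*\geq N\kappa n/k-o(1)$.

In the scheme, take $s=t=0$, $T_A=P$ and $T_B=Q$. Then $L=e(m^2+mp+p^2-2)$ is a multiple of $k$, and $L+e=\kappa n$. Lemma \ref{Lem:Sum} gives $D^*\leq N\kappa n/k+N\log_q(4N^2)$. Finally, $B_2$ is invertible and $A_2$ is uniform and independent of the other blocks, so $H(AB)=mp$ by (\ref{TraceForm}).
\end{proof}

\section{Unequal Downloads with $N-1$ Colluding Servers\label{Sec:Region}}
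We next ask how the download can be divided among the servers when $\ell=N-1$. Fix $q,m,p$ and $N\geq2$. Call $(D_1,\dots,D_N)$ \emph{attainable} if there are schemes, one for each $n$, with $\limsup_{n\to\infty}H(Z_i)/n\leq D_i$ for all $i$. Since $(AB)^T=B^TA^T$, we may assume that $m\geq p$.

\begin{theorem}\label{Thm:Region}
For the $(N,N-1)$ fully secure problem over any finite field, with $m\geq p$, the vector $(D_1,\dots,D_N)$ is attainable if and only if
\begin{align}
D_i\geq m\quad\text{for all }i,\qquad mD_i+pD_j\geq m^2+mp+p^2-1\quad\text{for all }i\neq j.\label{Region}
\end{align}
\end{theorem}

Both inequalities of Proposition \ref{Prop}, including the weights $m$ and $p$, are therefore asymptotically tight. The proof combines two forms of alignment, each based on the invariance of $AB$ under $(A,B)\mapsto(AG,G^{-1}B)$. In (\ref{Identity}), the user cannot distinguish inputs related in this way by an invertible matrix
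\begin{align}
G=\begin{bmatrix}\eta I_m&U\\0&\eta I_p\end{bmatrix}.
\end{align}
Matrices of this form make up Schur's commutative algebra of dimension $mp+1$ \cite{Schur}. Because they commute, every server can make the same saving. The next scheme lets one server use a full general linear group, and leaves only the scalar matrices to the others. It shares a group element as a product of random factors, as in \cite{DPSW}.

\subsection{Proof of Theorem \ref{Thm:Region}}
The necessity of (\ref{Region}) follows from (\ref{Single}) and (\ref{PairUniform}), with $\mathcal{I}$ and $\mathcal{J}$ single servers. By (\ref{SumCost}) and (\ref{Length}) with $k=1$, the point $(\kappa,\dots,\kappa)$ is attainable. We now show that
\begin{align}
\Big(m,\ m+p-\frac1p,\ \dots,\ m+p-\frac1p\Big)\label{Corner}
\end{align}
is also attainable.

Let $e=\lfloor n/p\rfloor\geq\lambda$, and define $\E$, $\omega_j$ and $\Lambda$ as before for this value of $e$. Grouping coordinates as in (\ref{Dual}) gives $A_0\in\E^{m\times p}$ and $B_0\in\E^{p\times p}$ with $AB=\Tr(A_0B_0)+A_*B_*$, where $A_*$ has fewer than $p$ columns. Let $J$ be the $m\times p$ matrix with $I_p$ on top and zeros below. The encoders choose $s,t\in\Lambda$ such that the top $p\times p$ block $G$ of $A_0+sJ$ and the matrix $G'=B_0+tI$ are invertible. At most $p$ values are excluded in each case. There is then a matrix $X\in\E^{(m-p)\times p}$, depending only on $A$, such that
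\begin{align}
A_0+sJ=\begin{bmatrix}I_p\\X\end{bmatrix}G,\qquad
A_0B_0=\begin{bmatrix}I_p\\X\end{bmatrix}GG'-tA_0-sJB_0-stJ.
\end{align}
Hence $AB$ is determined by $GG'$ together with
\begin{align}
\big(X,\,s,\,A_*,\,(\Tr(\omega_jA_0))_{j\leq\lambda}\big)\quad\text{and}\quad\big(t,\,B_*,\,(\Tr(\omega_jB_0))_{j\leq\lambda}\big).
\end{align}
We deliver these two tuples by Lemma \ref{Lem:Sum}, placing them in disjoint coordinates and using no integer part. This costs each server $e(m-p)p+O(1)$ symbols.

To deliver $GG'$, the encoders independently choose uniformly random factorizations into invertible matrices over $\E$,
\begin{align}
G=G_N\cdots G_2G_1,\qquad G'=G'_1G'_2\cdots G'_N,
\end{align}
and give $(G_i,G'_i)$ to server $i$. In each factorization, any $N-1$ factors are independent and uniform whatever the product is, so (\ref{Secure}) holds. Server $1$ returns $G_1G'_1$, which takes $ep^2$ symbols. Server $i\geq2$ returns $(\eta_i^{-1}G_i,\ \eta_iG'_i)$, where $\eta_i$ is the first nonzero entry of $G_i$. This pair has at most $|\E|^{2p^2}/(|\E|-1)\leq2|\E|^{2p^2-1}$ possible values. The scalars $\eta_i$ cancel in
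\begin{align}
GG'=G_N\cdots G_2\,(G_1G'_1)\,G'_2\cdots G'_N,
\end{align}
so the user recovers $GG'$. In total,
\begin{align}
H(Z_1)\leq emp+O(1),\qquad H(Z_i)\leq e(mp+p^2-1)+O(1)\quad\text{for }i\geq2.
\end{align}
Since $e\leq n/p$, the point (\ref{Corner}) is attainable.

We can split the inner dimension into two parts and use a different scheme, with fresh keys, on each part. Hence the whole segment from (\ref{Corner}) to $(\kappa,\dots,\kappa)$ is attainable. Both endpoints, and so all points of the segment, satisfy $mD_1+pD_j=m^2+mp+p^2-1$ for $j\geq2$.

Now let $(D_1,\dots,D_N)$ satisfy (\ref{Region}), and relabel the servers so that $D_1$ is the smallest coordinate. If $D_1\geq\kappa$, the vector is at least $(\kappa,\dots,\kappa)$ in every coordinate. Otherwise $m\leq D_1<\kappa$, and by (\ref{Region}) it is at least the point of the segment whose first coordinate is $D_1$. In both cases it is attainable, which proves Theorem \ref{Thm:Region}.

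\section{Conclusions\label{Sec:Conclusion}}
For $N/2\leq\ell<N$, independent keys and exact decoding, we determined the minimum download of fully secure matrix multiplication up to an additive term independent of the inner dimension, over every finite field. For $\ell=N-1$, we also found the limiting region of per-server downloads. When $m=p$ is large and $n$ is much larger, alignment saves about one quarter of the cost of retrieving both inputs, and no scheme saves more. Our schemes optimize the download only; they do not reduce the computation at the encoders or the user.

Three questions remain: $(a)$ the capacity for uniform inputs when $n$ is comparable to $m$ and $p$, where our converse holds but our bounds need not meet; $(b)$ the region of per-server downloads for $N/2\leq\ell<N-1$; and $(c)$ whether a vanishing probability of error can lower the constant $\kappa$, since the factorizations (\ref{FactorV}) and (\ref{FactorW}) rely on exact decoding.

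\end{document}
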